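# A Short Proof of the Randomized Majority Mistake Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geri and Ozery bounded the expected number of mistakes that the Randomized Majority algorithm makes when labeling a clique online. Their proof finds a worst order of the vertices by repeated exchanges, and then evaluates that order. We prove the same bound, with the same constants, without looking for a worst order. The expected number of mistakes is a constant plus a positive combination of cut sizes, so it suffices to bound each cut separately. The same identity also determines all the worst orders.

## 1 Introduction

In node classification, the edges of a graph indicate which samples are likely to share a label, and known labels are used to predict unknown ones. Blum and Chawla [1] treated the offline problem using minimum cuts. In the online problem, the vertices arrive one at a time, and each label is revealed after it has been predicted. Brautbar [2] analyzed the Majority algorithm for this setting, and related its mistakes to the cut size of the labeling. Geri and Ozery [4] introduced a randomized version, and their main result is a mistake bound for it on cliques [4, Theorem 5].

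The only earlier proof of this bound that we know of is the original one. It first argues, by an iterated exchange of vertices, that the worst order alternates between the labels until the rarer one runs out. It then sums the mistake probabilities along that order. Rearrangement arguments also appear in the analysis of other bit predictors, by Feder, Merhav and Gutman [3] and by Lewi, Kaplan and Mansour [6].

We work directly with an arbitrary order. The observation behind the proof is that the probability of a mistake equals the growth of the revealed cut, divided by the number of vertices seen so far. We combine it with summation by parts, a classical tool that is also used in online learning (see, for example, [5, Proposition 3.1]). None of the cited results is used in our proofs.

Section 2 describes the problem and the algorithm. Section 3 proves the mistake bound, and then identifies the worst orders as a by-product. Section 4 gives a short summary.

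## 2 Online Labeling of a Clique

### 2.1 Definition

Let $G=(V,E)$ be an unweighted clique on $n$ vertices, with a labeling $f:V\to\{-1,1\}$. One label, called the *rare* label, appears $n_1\le n-n_1$ times. The labeling and a sequence $s$ of distinct vertices are fixed in advance. For each vertex of $s$ in turn, the algorithm makes a prediction and then learns the true label. We write $M(s)$ for the expected number of wrong predictions.

Appending vertices to $s$ cannot decrease $M(s)$, so we may assume that $s=v_1,\dots,v_n$ lists all of $V$.

### 2.2 Algorithm

The algorithm of [4] predicts each label with probability proportional to its weight among the labeled neighbors. On an unweighted clique, it takes the following form.

**The Randomized Majority Algorithm**

1. For $v_1$, predict by tossing a fair coin.
2. For $v_{t+1}$, where $t\ge1$, pick one of $v_1,\dots,v_t$ uniformly at random, and predict its true label.

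## 3 The Mistakes of Randomized Majority

### 3.1 The Mistake Bound

We measure the cut size after every round.

**Definition 1.** The *revealed cut size* $c_t$ is the number of edges among $v_1,\dots,v_t$ whose endpoints have different labels.

**Lemma 1.** *For $n\ge2$ and every order $s$,*

$$
M(s)=\frac12+c_2+\sum_{t=2}^{n-1}\frac{c_{t+1}-c_t}{t}. \tag{1}
$$

*Each of $c_2,\dots,c_n$ has a positive total coefficient in this expression.*

*Proof.* The first prediction is wrong with probability $\frac12$. Exactly $c_{t+1}-c_t$ of the vertices $v_1,\dots,v_t$ disagree with $v_{t+1}$, so the prediction for $v_{t+1}$ is wrong with probability $(c_{t+1}-c_t)/t$. Summing and using $c_1=0$ gives (1). The coefficient of $c_t$ is $\frac1{t-1}-\frac1t$ for $2\le t<n$, and the coefficient of $c_n$ is $\frac1{n-1}$. $\square$

We can now prove the bound of Geri and Ozery.

**Theorem 1.** *For $1\le n_1\le n-n_1$ and every sequence $s$,*

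$$
M(s)\le n_1\left(\ln\frac{n-1}{2n_1-1}+1\right)+\frac12+\frac14\ln(2n_1-1).
$$

*Proof.* If $a$ of the first $t$ vertices have the rare label, then $c_t=a(t-a)$ and $a\le n_1$. As a function of $a$, this product increases up to its maximum at $a=t/2$. Hence

$$
c_t\le b_t:=\begin{cases}t^2/4 & \text{if } t\le 2n_1,\\ n_1(t-n_1) & \text{if } t\ge 2n_1,\end{cases}
$$

where the two formulas agree at $t=2n_1$. By Lemma 1, replacing every $c_t$ in (1) by $b_t$ gives an upper bound. We have $b_2=1$, and $b_{t+1}-b_t$ equals $\frac t2+\frac14$ for $t<2n_1$ and $n_1$ for $t\ge 2n_1$. Therefore

$$
\begin{aligned}
M(s)&\le \frac32+\sum_{t=2}^{2n_1-1}\left(\frac12+\frac1{4t}\right)+\sum_{t=2n_1}^{n-1}\frac{n_1}{t}\\
&\le n_1+\frac12+\frac14\ln(2n_1-1)+n_1\ln\frac{n-1}{2n_1-1},
\end{aligned}
$$

where the last step uses $\frac1t\le\ln t-\ln(t-1)$. $\square$

This is Theorem 5 of [4] at full strength. The statement there is worded as an equality, but its proof derives an upper bound, and equality cannot hold in general: the label sequences $(-1,-1,1)$ and $(1,-1,-1)$ give $\frac32$ and $2$ expected mistakes, respectively. When $n_1=0$ the formula is undefined, and $M(s)=\frac12$.

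For comparison, the deterministic Majority algorithm makes at most $2n_1+1$ mistakes [2, 4]. As noted in [4], the bound of Theorem 1 is smaller for large $n$ when $n_1/n$ is a constant above $\frac1{2e}$.

### 3.2 The Worst Orders

The proof of Theorem 1 is already complete. We now show that Lemma 1 also recovers the worst order found in [4, Lemma 1], together with all the orders that tie with it. The resulting family is the one that Lewi, Kaplan and Mansour [6] obtained for Thompson sampling by adjacent swaps.

**Theorem 2.** *For $1\le n_1\le n-n_1$,*

$$
\max_s M(s)=\frac12+\sum_{t=1}^{n-1}\frac{\min\{\lceil t/2\rceil,\,n_1\}}{t}.
$$

*An order attains this maximum if and only if $f(v_{2j-1})\ne f(v_{2j})$ for $j=1,\dots,n_1$.*

*Proof.* Call an order with the stated property *paired*. Such orders exist, since $n\ge 2n_1$. Every order satisfies $c_t\le\lfloor b_t\rfloor$, because $c_t$ is an integer. In a paired order, the two label counts differ by at most one for $t\le 2n_1$, and all the rare vertices have appeared by time $2n_1$. Thus $c_t=\lfloor b_t\rfloor$ for all $t$, and by Lemma 1 the order is a maximizer.

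Conversely, since the coefficients in Lemma 1 are strictly positive, every maximizer must also have $c_t=\lfloor b_t\rfloor$ for all $t$. In particular, $c_{2j}=j^2$ for $j\le n_1$. This forces exactly $j$ of the first $2j$ vertices to have the rare label, so the order is paired.

The value follows from (1) and the identity $\lfloor b_{t+1}\rfloor-\lfloor b_t\rfloor=\min\{\lceil t/2\rceil,n_1\}$. $\square$

A small example shows why cut sizes simplify the analysis. The exchange step of [4] turns $(1,-1,-1,-1,1)$ into $(1,-1,1,-1,-1)$. This raises the mistake probability in the fourth round from $\frac13$ to $\frac23$, but lowers it in the fifth round from $\frac34$ to $\frac12$. An exchange proof has to show that the gains always cover the losses, a comparison that is left implicit in [4]. The revealed cut sizes need no such comparison, since they can all be maximized at once.

## 4 Conclusion

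We derived the mistake bound for Randomized Majority on a clique from one counting identity and the maximum of the parabola $a(t-a)$. The proof of the bound needs no extremal order, no exchange of vertices, and no separate treatment of odd and even rounds. Rounding the same cut bounds down to integers gives the exact worst case and every order that attains it.

## References

1. A. Blum, S. Chawla. Learning from Labeled and Unlabeled Data using Graph Mincuts. *ICML*, 2001.
2. M. Brautbar. Online Learning a Binary Labeling of a Graph. *MLG*, 2009.
3. M. Feder, N. Merhav, M. Gutman. Universal Prediction of Individual Sequences. *IEEE Transactions on Information Theory* 38(4), 1258–1270, 1992.
4. O. Geri, O. Ozery. Node Classification. Final project, Machine Learning: Foundations, Tel Aviv University, Fall 2012/13.
5. R. Huang, T. Lattimore, A. György, C. Szepesvári. Following the Leader and Fast Rates in Linear Prediction: Curved Constraint Sets and Other Regularities. arXiv:1702.03040, 2017.
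6. Y. Lewi, H. Kaplan, Y. Mansour. Thompson Sampling for Adversarial Bit Prediction. arXiv:1906.09059, 2019.
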